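# Exact implicit designs for matching, weighting, and regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (2024) asks which treatment probabilities make a population regression coefficient a causal contrast for all potential outcomes, and calls them *implicit designs*. We ask the same question of an estimator at its actual sample size, under independent assignment. The question then applies to matching, and its answer is an equilibrium. Every balancing estimator with correctly signed weights has an exact implicit design for every Gram matrix. Least squares has this property only with saturated covariates. Nearest-neighbor, kernel, and pair matching have exactly one implicit design for each treated share. We find its large-sample form for kernel and nearest-neighbor matching, and bound the bias of every other design from below. Matching treated units to controls implicitly assumes that treatment is likelier where comparable units are plentiful.

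## 1. Introduction

Regression commits its user to a model of treatment assignment. Chen (2024) makes this commitment explicit. He calls an estimand *minimally quasi-experimental* if it is a contrast of potential outcomes no matter what those outcomes are. For a regression, this requirement is a linear system in the treatment probabilities, whose solutions are the regression's implicit designs. Often no solution is a probability distribution consistent with the data.

That calculation replaces the Gram matrix by its expectation, so that the weight on a unit depends only on its own treatment. In an actual sample, the weight also depends on who else is treated. For matching, this dependence is the entire method. Does matching have an implicit design? If so, what is it?

We answer these questions by applying Chen's criterion to the finite-sample mean of an estimator. Each unit must receive zero weight on average, and its average weight depends on everyone's treatment probability. We call a solution an **exact implicit design**. The equations resemble market clearing, with covariate balance in the role of Walras' law.

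There are three main results. First, exact implicit designs exist very generally. Suppose an estimator balances some covariates, weights treated units nonnegatively, and weights controls nonpositively. Then it has an exact implicit design with the same Gram matrix as the true design (Theorem 1).

Second, for matching the design is unique given the treated share (Theorem 2). Treating one more unit can only lower the weights on the others, which is a gross substitutes property. The implicit model of matching is therefore a single increasing curve. That of least squares has one dimension for each control (Proposition 2).

Third, we identify the curve. For kernel matching, a unit's odds of treatment are approximately proportional to its expected number of nearby controls (Theorem 3). Now sample covariates from a smooth density $f$ on a $d$-dimensional torus, and match each treated unit to its $M$ nearest controls. For any fixed $M$, the exact implicit design converges to the solution of

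$$
\frac{p(x)}{\{1-p(x)\}^{2+2/d}}\ \propto\ f(x)^{1+2/d}. \tag{1.1}
$$

The worst-case bias is $O(n^{-4/d})$ under (1.1). It is at least of order $n^{-2/d}$ under every other propensity score with the same treated share (Theorem 4). We also solve the case of matching in both directions.

Several papers are close. Chattopadhyay and Zubizarreta (2023) study the finite-sample weights of regression at the realized assignment. Bottmer, Imbens, Spiess, and Warnick (2024) tie the design-based bias of synthetic control to flow balance in its network of weights. They have one treated unit, so the condition is linear in the design. Abadie and Imbens (2006) derive the $n^{-2/d}$ bias of matching for smooth designs and outcomes. Sävje (2022) and Jin (2026) study when inexact matching needs further adjustment. The exponent in (1.1) also appears in the stationary law of a random walk on a nearest-neighbor graph (Hashimoto, Sun, and Jaakkola, 2015). Our problem is nonlinear because the design determines both who seeks a match and who is available as one. We also have no a priori smoothness for its solution.

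Section 2 gives existence and uniqueness. Section 3 treats regression and kernel matching. Section 4 turns to nearest neighbors under random sampling, and Section 5 concludes. Proofs are in the appendix.

## 2. Exact implicit designs

There are $n\ge2$ units with fixed covariates and fixed potential outcomes $y_i(0),y_i(1)$. Treatments $W_i\in\{0,1\}$ are independent, and $Y_i=y_i(W_i)$. A *design* is the vector $\pi\in[0,1]^n$ of treatment probabilities. Its *share* is $n^{-1}\sum_i\pi_i$. We write $\|v\|=n^{-1}\sum_i|v_i|$.

Consider an estimator

$$
\hat\tau=\frac1n\sum_{i=1}^n r_i(W)\,Y_i .
$$

The weights $r(w)$ may depend on all covariates and on the whole assignment $w\in\{0,1\}^n$. We set $r(w)=0$ where the estimator is undefined. Conditioning on its being defined would only rescale its mean.

The finite-sample analogues of Chen's potential weights are

$$
\rho_i(1;\pi)=E_\pi\, r_i(1,W_{-i}),\qquad \rho_i(0;\pi)=E_\pi\, r_i(0,W_{-i}).
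$$

Put $\omega_i=\pi_i\rho_i(1;\pi)$ and $\zeta_i(\pi)=E_\pi r_i(W)=\pi_i\rho_i(1;\pi)+(1-\pi_i)\rho_i(0;\pi)$. Then

$$
E_\pi\hat\tau=\frac1n\sum_i\omega_i\{y_i(1)-y_i(0)\}+\frac1n\sum_i\zeta_i(\pi)\,y_i(0). \tag{2.1}
$$

**Definition.** A design $\pi$ is an *exact implicit design* if $\zeta(\pi)=0$. The first term of (2.1) is then its *implicit estimand*. The *worst-case bias* of any design is $B(\pi)=\|\zeta(\pi)\|$.

By (2.1), $E_\pi\hat\tau$ is minimally quasi-experimental if and only if $\pi$ is an exact implicit design. The number $B(\pi)$ is the largest value of $|E_\pi\hat\tau|$ when treatment has no effect and outcomes lie in $[-1,1]$.

### 2.1. Core intuition

Place three units at $x=0,1,3$. Compare each treated unit with its nearest control, if there is one, and add up the differences. Then

$$
\zeta_1=\pi_1-\pi_2+\pi_1\pi_2-\pi_2\pi_3,\qquad 
\zeta_3=\pi_3-2\pi_1\pi_2+\pi_1\pi_2\pi_3,\qquad 
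\zeta_2=-\zeta_1-\zeta_3 .
$$

Fair coins give $\zeta=(0,-\tfrac18,\tfrac18)$. The central unit is used too often as a control and the remote unit too rarely. Even this randomized experiment fails the criterion.

To repair it, treat the central unit more often and the remote unit less often. Doing so changes every unit's chance of serving as a match, so the adjustment must be repeated. At share $\frac12$ it settles at $\pi\approx(0.511,\,0.550,\,0.439)$.

### 2.2. General setup

Let $X$ be a matrix of covariates with $n$ rows, including a constant column. An assignment $w$ is *separated* if some nonzero $v\in\operatorname{col}(X)$ is nonnegative on treated units and nonpositive on controls. When $X$ is just the constant, only $w=\mathbf 0$ and $w=\mathbf 1$ are separated.

**Assumption 1.** For every assignment $w$:

- (a) $r_i(w)\ge0$ if $w_i=1$, and $r_i(w)\le0$ if $w_i=0$;
- (b) $X'r(w)=0$;
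- (c) $r(w)\neq0$ unless $w$ is separated.

With $X=\mathbf 1$, this covers any difference between a convex average of treated outcomes and a convex average of control outcomes. Examples are propensity score matching, normalized inverse probability weighting, and synthetic control with several treated units. With general $X$, it covers the logistic overlap weights of Li, Morgan, and Zaslavsky (2018).

The population Gram matrix of $(W_i,x_i)$ depends on the design only through $X'\pi$. So $\pi$ generates the same Gram matrix as the true design $\pi^*$, in Chen's sense, when $X'\pi=X'\pi^*$.

**Theorem 1.** *Under Assumption 1(a) and (b), every $\pi^*\in[0,1]^n$ admits an exact implicit design $\pi$ with $X'\pi=X'\pi^*$. Its weights $\omega_i$ are nonnegative. They are not all zero if, in addition, (c) holds, $\pi^*\in(0,1)^n$, and no unit has leverage one in $X$.*

For these estimators, then, Chen's existence question [MQE-1] always has a positive answer. The remaining question is whether the design is credible, and for that we need to know what it is.

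### 2.3. Uniqueness for matching

**Assumption 2** (Substitutes). For all $j\ne i$, $r_i(w)$ is nonincreasing in $w_j$.

A matching estimator has the form $\hat\tau=n^{-1}\sum_{j,i}b_{ji}(W)(Y_j-Y_i)$. Here $b_{ji}\ge0$ vanishes unless $j$ is treated and $i$ is a control. Its weights are $r_i=\sum_j(b_{ij}-b_{ji})$. We consider four versions.

- **(N) Nearest neighbors.** Set $b_{ji}=1/M$ if $i$ is one of the $M$ controls nearest to $j$. Ties are broken in a fixed order, and all controls qualify if there are fewer than $M$.
- **(N2) Nearest neighbors in both directions.** The weights are $r(w)-r(\mathbf 1-w)$, with $r$ from (N). This is the average treatment effect estimator of Abadie and Imbens (2006).
- **(K) Kernel or radius matching.** Set $b_{ji}=w_j(1-w_i)K_{ij}/\sum_l K_{jl}(1-w_l)$, with $0/0=0$. The matrix $K$ is symmetric, has zero diagonal and entries in $[0,1]$, and defines a connected graph.
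- **(P) Pair matching.** Admissible pairs form a connected graph and carry positive values, with different sets of pairs having different totals. Choose disjoint treated–control pairs of maximal total value, and set $b_{ji}=1$ on them. This includes optimal matching and closest-pair-first greedy matching.

**Proposition 1.** *Estimators (N), (N2), (K), and (P) satisfy Assumption 1 with $X=\mathbf 1$, and Assumption 2.*

**Theorem 2.** *Suppose Assumption 1 holds with $X=\mathbf 1$, together with Assumption 2.*

1. *For each $m\in(0,1)$ there is exactly one exact implicit design $\pi(m)$ with share $m$.*
2. *Each $\pi_i(m)$ lies in $(0,1)$ and is continuous and strictly increasing in $m$.*
3. *If $0<\epsilon<1/(2\max_{i,w}|r_i(w)|)$, the iteration $\pi\leftarrow\pi-\epsilon\zeta(\pi)$ converges to $\pi(m)$ from every design with share $m$.*

Thus the covariates and the treated share determine every treatment probability. When $r(\mathbf 1-w)=-r(w)$, as in (N2) and (P), symmetry shows that $\pi(\frac12)$ is the fair coin. For (N) and (K), the implicit estimand weights unit $i$ by $\pi_i$, as the effect on the treated does, apart from the chance that $i$ lacks matches.

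The theorem parallels uniqueness and stability of equilibrium under gross substitutes (Arrow, Block, and Hurwicz, 1959; Berry, Gandhi, and Haile, 2013).

*Remark 1.* We divide the sum of matched differences by $n$, and any other nonrandom denominator would do. Dividing by the realized number of treated units preserves Theorem 1 but can break Assumption 2. We do not claim uniqueness in that case, though see Remark 2.

## 3. Theoretical applications and examples

### 3.1. Regression

We first connect our definition to Chen's. Let $Q$ project onto $\operatorname{col}(X)^\perp$. The least squares coefficient on $W$, controlling for $X$, has weights $r(w)=nV(w)Qw$. Here $V(w)=1/(w'Qw)$ if $Qw\ne0$, and $V(w)=0$ otherwise. Call $X$ *saturated* if $\operatorname{col}(X)$ contains the indicator of each group of units with identical covariates.

**Proposition 2.** *For this estimator:*

1. *For every $\eta\in\operatorname{col}(X)$, exactly one $u\perp\operatorname{col}(X)$ makes the design with log odds $\eta+u$ an exact implicit design.*
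2. *For every exact implicit design $\pi\in(0,1)^n$, some $\ell\in\operatorname{col}(X)\cap[0,1]^n$ satisfies*
$$
\sum_i\frac{(\pi_i-\ell_i)^2}{\pi_i(1-\pi_i)}\le\frac{\operatorname{Var}_\pi V}{(E_\pi V)^2}.
$$
3. *Every $\pi^*\in(0,1)^n$ admits an exact implicit design with the same Gram matrix if and only if $X$ is saturated.*

By part 2, exact implicit designs are close to Chen's linear propensity scores whenever $V$ is nearly nonrandom. Part 3 shows that Theorem 1 needs its sign condition. Wrongly signed weights, which regression uses to extrapolate, are what allow the Gram matrix to refute a quasi-experimental interpretation.

### 3.2. Kernel matching

For (K), suppose all row sums of $K$ lie in $[N,LN]$, with $N>0$. Let $\gamma>0$ be the largest number such that

$$
\sum_{i,j}K_{ij}(u_i-u_j)^2\ge\gamma N\sum_i(u_i-\bar u)^2\quad\text{for all }u\in\mathbb R^n .
$$

Thus $N$ measures the size of neighborhoods, and the spectral gap $\gamma$ measures how well they connect the population.

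**Theorem 3.** *For each $c\in\mathbb R$, the equations*

$$
\frac{\pi_i}{1-\pi_i}=\frac{e^c}{N}\sum_jK_{ij}(1-\pi_j),\qquad i=1,\dots,n, \tag{3.1}
$$

*have a unique solution $\pi^c\in(0,1)^n$, and $B(\pi^c)\le4e^c/N$. Every design $\pi$ with the same share as $\pi^c$ satisfies*

$$
\|\pi-\pi^c\|^2\le\frac{C}{\gamma}\Big\{B(\pi)+\frac1N\Big\},
$$

*where $C$ depends only on $c$ and $L$. In particular, the exact implicit design with that share is within $\{C/(\gamma N)\}^{1/2}$ of $\pi^c$.*

When $\gamma N$ is large, radius matching thus assumes that a unit's odds of treatment are nearly proportional to the expected number of controls within its caliper. No assumption on how the covariates were generated is needed. Equations (3.1) have the same form as the marriage market equilibrium of Choo and Siow (2006).

## 4. Extension: Nearest neighbors under random sampling

Now let $(X_i,Y_i(0),Y_i(1),W_i)$ be i.i.d. The covariate has law $\nu$, with a smooth positive density $f$ on the torus $\mathbb R^d/\mathbb Z^d$. Distance is Euclidean. The torus removes boundary effects, which we do not analyze.

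A design is a measurable function $p$ with $P(W_i=1\mid X_i,Y_i(0),Y_i(1))=p(X_i)$. Its share is $\int p\,d\nu$, and $\|\cdot\|$ is now the $L^1(\nu)$ norm. Define

$$
\zeta[p](x)=E\{r_1\mid X_1=x\},\qquad B_n(p)=\|\zeta[p]\| .
$$

Decomposition (2.1) holds with integrals and conditional means in place of sums and potential outcomes. So we again call $p$ an exact implicit design if $B_n(p)=0$. For (N), the implicit estimand is then the effect on the treated times a constant depending only on $n$, $M$, and the share.

Put $a=2/d$ and $\theta=(1+a)(2+a)/(3+a)$. For $t,g>0$, let

$$
H(t,g)=\log\frac{t}{g^{2+a}}\quad\text{for (N)},\qquad\quad 
H(t,g)=\frac{t^{1+a}-g^{1+a}}{(tg)^{\theta}}\quad\text{for (N2)}.
$$

In both cases, $p\mapsto H(pf,(1-p)f)$ maps $(0,1)$ onto $\mathbb R$ with positive derivative. Hence

$$
H\big(p^c(x)f(x),\ \{1-p^c(x)\}f(x)\big)=c \tag{4.1}
$$

defines a smooth design $p^c$ for each real $c$. Each share in $(0,1)$ arises from exactly one $c$. For (N), equation (4.1) is (1.1).

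**Theorem 4.** *Consider (N) or (N2) with a fixed $M$. Fix $m\in(0,1)$, and let $p^\circ$ be the solution of (4.1) with share $m$. There is a constant $C=C(f,d,M,m)$ such that, for every $n\ge2$:*

1. *Up to null sets, there is exactly one exact implicit design $p_n$ with share $m$.*
2. *$B_n(p^\circ)\le Cn^{-4/d}$.*
3. *Every measurable design $p$ with share $m$ satisfies*
$$
\|p-p^\circ\|^2\le C\{n^{2/d}B_n(p)+n^{-2/d}\}.
$$

*In particular, $\|p_n-p^\circ\|=O(n^{-1/d})$.*

Part 3 gives $\liminf_n n^{2/d}B_n(p)>0$ for every other fixed design with share $m$. The proof shows that this order is exact when $p$ is smooth with values in $(0,1)$. For $d\ge4$, then, $p^\circ$ is the only such design whose worst-case bias can be $o(n^{-1/2})$. By part 2, its bias is that small through $d=7$.

A constant treatment probability equals $p^\circ$ in only two cases. Either the covariates are uniform, or the estimator is (N2) and the probability is $\frac12$. Otherwise (N) needs more treatment where the population is dense. Estimator (N2) needs probabilities farther from $\frac12$ there.

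*Remark 2.* Parts 2 and 3 also hold when (N) is divided by the realized number of treated units. Let $\delta_k$ be the expected matched difference for a treated unit facing $k$ controls, and let $Z\sim\mathrm{Bin}(n,1-m)$. The normalized estimator has mean $E[\delta_Z\mathbf 1\{Z<n\}]$. Estimator (N) with $n+1$ units has mean $mE[\delta_Z]$. So the worst-case bias of the former is within $2(1-m)^n$ of $B_{n+1}(p)/m$.

## 5. Conclusion

Matching has an implicit design. Under independent assignment, it is unique once the treated share is fixed, and it can be computed from the covariates alone. It depends on how crowded each unit's neighborhood is, a feature with no evident connection to selection into treatment. Our bounds show how much worst-case bias follows when the true design departs from it.

We have not determined the large-sample design for pair matching, or for nearest neighbors on a support with boundary. Uniqueness for estimators that balance several covariates exactly is also open, beyond the least squares case in Proposition 2(1).

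## Appendix A. Proofs for Section 2

**Proof of Theorem 1.** Take $\epsilon>0$ with $2\epsilon\max_{i,w}|r_i(w)|<1$, and let $T\pi=\pi-\epsilon\zeta(\pi)$. By (a),

$$
(T\pi)_i=\pi_i\{1-\epsilon\rho_i(1;\pi)\}+(1-\pi_i)\,\epsilon|\rho_i(0;\pi)|\in[0,1].
$$

By (b), $X'T\pi=X'\pi$. So the polynomial map $T$ sends the compact convex set $\{\pi\in[0,1]^n:X'\pi=X'\pi^*\}$ into itself. Brouwer's theorem gives a fixed point $\pi$, and there $\zeta(\pi)=0$. Also $\omega_i\ge0$ by (a).

For the last claim, note that no coordinate vanishes identically on $\ker X'$, since no unit has leverage one. We can therefore perturb $\pi^*$ to some $\tilde\pi\in(0,1)^n$ such that $\delta=\pi-\tilde\pi$ lies in $\ker X'$ and has no zero entry. The assignment $w_i=\mathbf 1\{\delta_i>0\}$ has positive probability under $\pi$. It is not separated, because a separating $v$ would give $0=v'\delta>0$. Hence $r(w)\ne0$. The entries of $r(w)$ sum to zero, so (a) gives $\sum_iw_ir_i(w)>0$. Therefore $\sum_i\omega_i=E_\pi\sum_iW_ir_i(W)>0$. ∎

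**Proof of Proposition 1.** Parts (a) and (b) follow from $r_i=\sum_j(b_{ij}-b_{ji})$. If $w\ne\mathbf 0,\mathbf 1$, at least one comparison is made, using connectedness for (K) and (P). This gives (c).

In (N), a treated unit has weight $\min\{M,\sum_l(1-w_l)\}/M$. In (K), a treated unit $j$ has weight $\mathbf 1\{\sum_lK_{jl}(1-w_l)>0\}$. Both are nonincreasing in the other treatments. A control $i$ has weight $-\sum_jb_{ji}$, and each $b_{ji}$ is nondecreasing in $w_l$ for $l\neq i$. So Assumption 2 holds for (N) and (K). It is preserved by sums and by $r(w)\mapsto-r(\mathbf 1-w)$, which covers (N2).

For (P) we use the standard alternating path argument. Add a vertex $j$ to a bipartite graph, and take the symmetric difference of the old and new optimal matchings. A component avoiding $j$ could be swapped to improve one of them. So the difference is empty or is one path starting at $j$. Apart from $j$, only the other endpoint changes status. It becomes matched if it is on the side opposite $j$, and unmatched otherwise.

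Adding a treated unit therefore weakly lowers all other weights. Adding a control weakly raises them, so deleting a control weakly lowers them. Switching $w_j$ from 0 to 1 deletes a control and then adds a treated unit. ∎

**Proof of Theorem 2.** The map $T$ preserves shares and fixes $\mathbf 0$ and $\mathbf 1$, since (a) and (b) force $r(\mathbf 0)=r(\mathbf 1)=0$. Each $(T\pi)_i$ is strictly increasing in $\pi_i$ by the choice of $\epsilon$. It is nondecreasing in the other coordinates by Assumption 2.

*Step 1: Strict inequalities spread.* Let $\pi\le\pi'$, and suppose $A=\{i:\pi_i<\pi_i'\}$ and its complement are both nonempty. Suppose the common values off $A$ are all below one, or all above zero. Couple $W\le W'$ using common uniform variables. Then $r_i(W')\le r_i(W)$ for $i\notin A$.

In the first case, $(W,W')=(\mathbf 0,\mathbf 1_A)$ has positive probability. In the second, $(W,W')=(\mathbf 1_{A^c},\mathbf 1)$ does. On either event, Assumption 1 makes the inequality strict for some $i\notin A$. Hence $T\pi<T\pi'$ on $A$ and at one or more further coordinates.

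Comparing with $\mathbf 0$ and $\mathbf 1$ shows that $T^n\pi\in(0,1)^n$ for every $\pi\neq\mathbf 0,\mathbf 1$, and that $T$ preserves $(0,1)^n$. Moreover, if $\pi\le\pi'$ are distinct and interior, then $T^n\pi<T^n\pi'$ in every coordinate.

*Step 2: Contraction.* We follow Crandall and Tartar (1980). Write $\vee$ for the coordinatewise maximum. Then

$$
n\|\pi-\pi'\|=\sum_i\{2(\pi\vee\pi')_i-\pi_i-\pi_i'\},\qquad T\pi\vee T\pi'\le T(\pi\vee\pi').
$$

Since $T$ preserves sums, it does not increase distances. Suppose $\pi,\pi'$ are interior and neither dominates the other. Step 1 gives $T^n\pi\vee T^n\pi'<T^n(\pi\vee\pi')$, so $\|T^n\pi-T^n\pi'\|<\|\pi-\pi'\|$.

*Step 3: Conclusion.* Theorem 1 supplies a fixed point for each share $m\in(0,1)$. Such fixed points are interior by Step 1. Two distinct ones are ordered by Step 2, and strictly so in every coordinate by Step 1. This gives uniqueness and strict monotonicity. It also gives $\|\pi(m)-\pi(m')\|=|m-m'|$, and so continuity.

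Finally, let $D(\pi)=\|\pi-\pi(m)\|$ on designs with share $m$. This function is nonincreasing along orbits. Steps 1 and 2 give $D(T^{2n}\pi)<D(\pi)$ whenever $\pi\neq\pi(m)$. A limit point $\pi^\infty$ of an orbit has $D(T^{2n}\pi^\infty)=D(\pi^\infty)$ by continuity. Thus $\pi^\infty=\pi(m)$. ∎

## Appendix B. A stability lemma

The next lemma compares an arbitrary design with a whole ordered family of approximate solutions. The idea comes from the entropy method for conservation laws (Kruzhkov, 1970; Audusse and Perthame, 2005).

Let $\nu$ be a probability measure, with $L^1$ norm $\|\cdot\|$. Suppose each design $p$ has an integrable function $\zeta[p]$ with $\int\zeta[p]\,d\nu=0$, and write $B(p)=\|\zeta[p]\|$. Suppose also that there is a symmetric kernel $k\ge0$ such that, whenever $p\le\bar p$ and $p(x)=\bar p(x)$,

$$
\zeta[\bar p](x)\le\zeta[p](x)-\{1-p(x)\}\int k(x,y)\{\bar p(y)-p(y)\}\,d\nu(y). \tag{B.1}
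$$

Double integrals below are with respect to $\nu\otimes\nu$.

**Lemma 1.** *(a) For any designs $p,p'$,*

$$
\iint\mathbf 1\{p(x)\le p'(x)\}\,\{1-p'(x)\}\,k(x,y)\,\{p(y)-p'(y)\}^+\le\tfrac12\{B(p)+B(p')\}.
$$

*(b) Suppose $\iint k(x,y)\{u(x)-u(y)\}^2\ge\lambda\operatorname{Var}_\nu u$ for all bounded $u$, where $\lambda>0$. Let $(p^c)_{|c|\le1}$ be designs, continuously differentiable in $c$, with*

$$
0<\kappa\le\partial_cp^c\le1/\kappa,\qquad p^c\le1-\kappa,\qquad B(p^c)\le\varepsilon .
$$

*Then every $p$ with the same share as $p^0$ satisfies $\|p-p^0\|^2\le4\{B(p)+\varepsilon\}/(\kappa^4\lambda)$.*

*Proof.* (a) Let $\bar p=p\vee p'$ and $A=\{p>p'\}$. On $A$, (B.1) gives $\zeta[\bar p]\le\zeta[p]$. Off $A$, apply (B.1) to $p'\le\bar p$. Now integrate and use $\int\zeta[\bar p]\,d\nu=0$. The double integral is at most $\int_A\zeta[p]\,d\nu+\int_{A^c}\zeta[p']\,d\nu$. A function with mean zero integrates over any set to at most half its norm.

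(b) Clip $p(x)$ to the interval $[p^{-1}(x),p^1(x)]$, and define $u(x)\in[-1,1]$ so that the clipped value is $p^{u(x)}(x)$. If $u(x)<c<u(y)$, then $p(x)\le p^c(x)$ and $p(y)-p^c(y)\ge\kappa\{u(y)-c\}$. Apply (a) with $p'=p^c$ and integrate over $c\in[-1,1]$:

$$
B(p)+\varepsilon\ge\frac{\kappa^2}2\iint k(x,y)\big[\{u(y)-u(x)\}^+\big]^2\ge\frac{\kappa^2\lambda}4\operatorname{Var}_\nu u .
$$

The second inequality uses the symmetry of $k$.

Next, $(p-p^0)^+\le u^+/\kappa$ and $(p-p^0)^-\le u^-/\kappa$. These bounds survive clipping because $|p-p^0|\le1\le1/\kappa$. Since the shares agree, both left sides integrate to $\frac12\|p-p^0\|$. If $\bar u=\int u\,d\nu\le0$, then

$$
\int u^+d\nu\le\int(u-\bar u)^+d\nu\le\tfrac12(\operatorname{Var}_\nu u)^{1/2}.
$$

If $\bar u>0$, the same bound holds for $u^-$. In either case $\|p-p^0\|^2\le\kappa^{-2}\operatorname{Var}_\nu u$. ∎

## Appendix C. Proofs for Sections 3 and 4

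**Proof of Proposition 2.** (1) On $\operatorname{col}(X)^\perp$, define $F(u)=\sum_wV(w)e^{(\eta+u)'w}$. Its gradient on this subspace is a positive multiple of $\zeta$ at the design with log odds $\eta+u$. Take a nonzero direction $u$ in the subspace, and let $w_i=\mathbf 1\{u_i>0\}$. The entries of $u$ sum to zero, so $u'Qw=u'w>0$ and $V(w)>0$. Hence $F$ is strictly convex and diverges along every ray. It has exactly one critical point.

(2) The equation $\zeta(\pi)=0$ says that $\ell=E_\pi[VW]/E_\pi V$ lies in $\operatorname{col}(X)$. Clearly $\ell\in[0,1]^n$, and $\ell_i-\pi_i=\operatorname{Cov}_\pi(W_i,V)/E_\pi V$. The standardized $W_i$ are orthonormal, so Bessel's inequality gives the bound.

(3) If $X$ is saturated, $(Qw)_i$ is $w_i$ minus its group mean. Then Assumption 1(a) and (b) hold, and Theorem 1 applies.

Otherwise, choose $v\in\operatorname{col}(X)$ with distinct values on distinct groups. The vectors $\mathbf 1\{v>s\}$, for $s$ not a value of $v$, span the group indicators. So one of them, $w^\circ$, has $Qw^\circ\ne0$. This vector is the unique maximizer of $(v-s\mathbf 1)'\pi$ on $[0,1]^n$, and $v-s\mathbf 1\in\operatorname{col}(X)$. Hence, as $\pi^*\to w^\circ$, all designs with $X'\pi=X'\pi^*$ converge to $w^\circ$. Since $\zeta(w^\circ)=r(w^\circ)\neq0$, none of them is exact once $\pi^*$ is close enough. ∎

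**Proof of Theorem 3.**

*Step 1: The family.* Write $s_i=1-\pi_i=e^{z_i}$ and $\phi_{ij}=e^cK_{ij}s_is_j/N$. Then (3.1) reads $s_i+\sum_j\phi_{ij}=1$. This is the first-order condition of

$$
\sum_i(e^{z_i}-z_i)+\frac{e^c}{2N}\sum_{i,j}K_{ij}e^{z_i+z_j}.
$$

This function is coercive and has a positive definite Hessian. So $\pi^c$ exists, is unique, and is smooth in $c$. By (3.1), all odds are at most $Le^c$. Substituting this bound back shows that they are at least $e^c/(1+Le^c)$.

Let $\xi_i=-\partial_cz_i$. Differentiating gives $\xi_i=\sum_j\phi_{ij}(1-\xi_j)$. The row sums of $\phi$ are $\pi_i^c<1$, so the right side is a contraction in the maximum norm. It maps $[0,1]^n$ into itself. Hence $0\le\xi_i\le\pi_i^c$, and in turn $\xi_i\ge\pi_i^c\min_js_j$. Since $\partial_c\pi_i^c=s_i\xi_i$, the bounds involving $\kappa$ in Lemma 1(b) hold on $[c-1,c+1]$, with $\kappa$ depending only on $c$ and $L$.

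*Step 2: Its bias.* Under $\pi^c$, let $D_j=\sum_lK_{jl}(1-W_l)$ and $\bar D_j=ED_j$. Equation (3.1) says $\pi_j^c/\bar D_j=e^cs_j/N$. For $K_{ij}>0$, Jensen's inequality gives

$$
Eb_{ji}=\pi^c_js_iK_{ij}\,E[D_j^{-1}\mid W_i=0]\ \ge\ \frac{\pi^c_js_iK_{ij}}{\bar D_j+1}=\phi_{ij}\frac{\bar D_j}{\bar D_j+1}. \tag{C.1}
$$

Also $\sum_iEb_{ji}\le\pi_j^c=\sum_i\phi_{ij}$. Therefore

$$
\sum_i|Eb_{ji}-\phi_{ij}|\le2\sum_i(\phi_{ij}-Eb_{ji})^+\le\frac{2\pi_j^c}{\bar D_j}\le\frac{2e^c}N .
$$

Since $\phi$ is symmetric and $\zeta_i=\sum_j(Eb_{ij}-Eb_{ji})$, we get $B(\pi^c)\le4e^c/N$.

*Step 3: Stability.* The first equality in (C.1) holds for any design, reading the conditional expectation as setting $W_i=0$. That expectation is nondecreasing in the design and is at least $1/(LN)$. The treated potential weight is nonincreasing in the design. So (B.1) holds with $\nu$ uniform on the units and $k(i,j)=nK_{ij}/(LN)$. Apply Lemma 1(b) with $\lambda=\gamma/L$ and $\varepsilon=4e^{c+1}/N$. ∎

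**Proof of Theorem 4.** Let

$$
\alpha[p](x)=E\{r_1\mid X_1=x,W_1=1\},\qquad \beta[p](x)=-E\{r_1\mid X_1=x,W_1=0\},
$$

where the expectations are over units $2,\dots,n$. Then $\zeta[p]=p\alpha-(1-p)\beta$. Exchangeability and $\sum_ir_i=0$ give $\int\zeta[p]\,d\nu=0$. By Proposition 1 and monotone coupling, $\alpha$ is nonincreasing in $p$ and $\beta$ is nondecreasing in $p$. Below, $C$ and $c_0$ are positive constants that do not depend on $n$ and may change between occurrences.

*Step 1: Existence.* Fix $n$. The designs with share $m$ form a convex, weakly compact subset of $L^2(\nu)$. On this set $\alpha$ and $\beta$ are bounded above. They also satisfy $\alpha\ge(1-m)^{n-1}/M$ and $\beta\ge m^{n-1}/M$, because all other units may be in the opposite group. Define

$$
\Psi[p]=\frac{\mu\beta[p]}{\alpha[p]+\mu\beta[p]},
$$

where $\mu>0$ is the unique constant that gives $\Psi[p]$ share $m$.

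For each $x$, $\alpha[p](x)$ and $\beta[p](x)$ are finite sums of integrals of fixed bounded functions against products $\prod_{l\ge2}p(x_l)^{w_l}\{1-p(x_l)\}^{1-w_l}$. Weak convergence of designs implies weak convergence of these tensor products. It therefore implies pointwise convergence of $\alpha$ and $\beta$, convergence of $\mu$, and norm convergence of $\Psi$. So $\Psi$ is continuous with compact image, and Schauder's theorem gives a fixed point. There $p\alpha=\mu(1-p)\beta$. Integrating and using $\int\zeta[p]\,d\nu=0$ shows that $\mu=1$, so $\zeta[p]=0$.

*Step 2: Uniqueness.* Write $t=pf$ and $g=(1-p)f$. Let $G(x,y)$ be the integral of $g$ over the ball centered at $x$ with radius $|x-y|$. Define

$$
q(s)=\frac{n-1}{nM}\,P\{\mathrm{Bin}(n-2,s/n)<M\}\quad(0\le s\le n),\qquad q(s)=0\quad(s>n).
$$

In (N), a treated unit at $x$ uses a control at $y$ when fewer than $M$ of the other $n-2$ units are controls inside that ball. Ties have probability zero. Hence, for (N),

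$$
f(x)\zeta[p](x)=n\int\big\{t(x)g(y)\,q(nG(x,y))-t(y)g(x)\,q(nG(y,x))\big\}\,dy, \tag{C.2}
$$

and $\beta[p](x)=n\int p(y)\,q(nG(y,x))\,d\nu(y)$.

Let $\bar G$ be $G$ with $f$ in place of $g$. The function $q$ is nonincreasing, $G$ is nonincreasing in $p$, and $G\le\bar G$. So (B.1) holds for (N) with

$$
k(x,y)=n\,q\big(n\max\{\bar G(x,y),\bar G(y,x)\}\big).
$$

It holds for (N2) with the same kernel, because the added weights $-r(\mathbf 1-w)$ satisfy Assumption 2. This kernel is positive almost everywhere.

Let $p,p'$ be exact implicit designs with share $m$. Then $p'=\beta[p']/(\alpha[p']+\beta[p'])<1$ almost everywhere. By Lemma 1(a), either $\{p>p'\}$ or its complement is null. Equal shares then force $p=p'$. This proves part 1.

For parts 2 and 3 we may take $n$ large, since $B_n\le4$ and $\|p-p^\circ\|\le1$.

*Step 3: An expansion for smooth designs.* Let $p$ be smooth with values in $(0,1)$, and put $h=n^{-1/d}$. The function $q$ is a sum of $M$ terms $s^j(1-s/n)_+^{n-2-j}$ with bounded coefficients. For large $n$ it is therefore $C^4$, and it and its first four derivatives are bounded by $C(1+s)^Me^{-s/2}$.

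Regard $t$ and $g$ as periodic functions on $\mathbb R^d$. For real $\eta$, define

$$
A(x,\eta,v)=t(x)\,g(x+\eta v)\,q\Big(\int_{|z|\le|v|}g(x+\eta z)\,dz\Big),
$$

$$
R(x,\eta)=\int_{\mathbb R^d}\{A(x,\eta,v)-A(x-\eta v,\eta,v)\}\,dv .
$$

Substitute $y=x+hv$ in the first term of (C.2) and $y=x-hv$ in the second. The result agrees with $R(x,h)$ on $|v|\le1/(2h)$. Outside that region, both integrals are exponentially small in $n$. Thus $f\zeta[p]=R(\cdot,h)+O(e^{-c_0n})$.

The argument of $q$ in $A$ is at least $c_0|v|^d$. So the derivatives of $A$ in $(x,\eta)$ through order four are bounded by $Ce^{-c_0|v|^d}$. It follows that $\partial_\eta^4R$ is bounded, uniformly in $n$. Also $R(x,0)=0$, and $R$ is even in $\eta$ because $A(x,-\eta,-v)=A(x,\eta,v)$. Hence $R(x,h)=h^2R_2(x)+O(h^4)$, uniformly in $x$.

To compute $R_2$, let $\vartheta$ be the volume of the unit ball. The argument of $q$ is even in $\eta$. So $A=A_0+\eta A_1+O(\eta^2)$, where

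$$
A_0=tg\,q(\vartheta g|v|^d),\qquad A_1=t\,(v\cdot\nabla g)\,q(\vartheta g|v|^d).
$$

Rescaling $v$ gives $\int vv'\,q(\vartheta g|v|^d)\,dv=\sigma_ng^{-1-a}I$, with $\sigma_n=\int v_1^2\,q(\vartheta|v|^d)\,dv\le C$. Therefore

$$
R_2=\int\Big\{v\cdot\nabla A_1-\tfrac12(v\cdot\nabla)^2A_0\Big\}dv
=\sigma_n\Big\{\operatorname{div}(tg^{-1-a}\nabla g)-\tfrac12\Delta(tg^{-a})\Big\}.
$$

Collecting terms, for (N) we have

$$
f\zeta[p]=-\frac{\sigma_n}2h^2\operatorname{div}J(t,g)+O(h^4),\qquad 
J(t,g)=tg^{-a}\{\nabla\log t-(2+a)\nabla\log g\}. \tag{C.3}
$$

The leading term is the adjoint form of the bias in Abadie and Imbens (2006). For (N2), replace $J(t,g)$ by $J(t,g)-J(g,t)$. In both cases $B_n(p)=O(h^2)$.

*Step 4: The leading term vanishes under (4.1).* For (N), $J(t,g)=tg^{-a}\nabla H$. For (N2), put

$$
U=\{t^{1+a}+(2+a)g^{1+a}\}\nabla\log t-\{g^{1+a}+(2+a)t^{1+a}\}\nabla\log g .
$$

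Direct calculation, using $\theta=(2+a)(1+a-\theta)$, gives

$$
J(t,g)-J(g,t)=(tg)^{-a}U,\qquad \nabla H=\frac{1+a}{3+a}(tg)^{-\theta}U .
$$

So in both cases the leading term vanishes when $H$ is constant in $x$.

Write $p^\circ=p^{c^\circ}$. The function $(c,x)\mapsto p^c(x)$ is smooth on the compact set where $|c-c^\circ|\le1$. It takes values in $(0,1)$ and has $\partial_cp^c>0$. Hence the remainder in (C.3) is uniform over this family, and $B_n(p^c)\le Ch^4$. This proves part 2. The bounds involving $\kappa$ in Lemma 1(b) also hold, with $\kappa$ independent of $n$.

*Step 5: Stability.* If $|x-y|\le h$, then $n\bar G(x,y)\le\vartheta\max f$. So $k(x,y)\ge c_0h^{-d}\mathbf 1\{|x-y|\le h\}$ for large $n$. For bounded $u$, Parseval's identity gives

$$
\int\!\!\int_{|v|\le1}\{u(x+hv)-u(x)\}^2\,dv\,dx
=\sum_{\xi\in(2\pi\mathbb Z)^d}|\hat u(\xi)|^2\int_{|v|\le1}2\{1-\cos(h\,\xi\cdot v)\}\,dv .
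$$

The last integral is at least $c_0\min\{1,h^2|\xi|^2\}\ge c_0h^2$ for $\xi\ne0$. Since $f$ is bounded above and away from zero, Lemma 1(b) applies with $\lambda=c_0h^2$ and $\varepsilon=Ch^4$. It yields

$$
\|p-p^\circ\|^2\le C\{h^{-2}B_n(p)+h^2\},
$$

which is part 3. ∎
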